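# HOW FAST MAY THE CORE POINT MOVE? LINE-SHIFTING BENDERS CUTS FOR MIXED-BINARY MASTER PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal line-shifting strategy of Glomb, Liers and Rösel selects a Benders cut where the segment from the master solution to a core point enters the level set of the incumbent. It then moves the core point a fraction $1-\gamma$ of the way to this entry point. We ask how large the fraction may be when the master problem has binary variables.

Consider $d\ge2$ continuous and $b\ge1$ binary master variables, a fixed incumbent, and an initial core point in the interior of the level set. We show that no constant $\gamma<1$ forces the master solutions to approach the level set. In the worst case over convex subproblems and choices of master solutions, they stay forever at relative distance $\min\{1,2^b(1-\gamma)\}^{2/(d-1)}$, up to factors polynomial in $b$ for fixed $d$. With linear subproblems, this can last for any prescribed number of iterations.

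If the fraction is a nondecreasing function $\psi$ of the depth of the cut, then some positive multiple of $\psi$ guarantees that the distance tends to zero if and only if $\sum_j\psi(j^{-2/(d-1)})<\infty$. For $d=1$, a constant $\gamma$ close enough to $1$ prevents stalling.

Finally, for every rational $\gamma\in(0,1)$ we give mixed-integer linear programs of size polynomial in $m$ on which the strategy generates $2^m$ cuts without any ties. With a frozen core point, the number of cuts on these programs is bounded independently of $m$.

**Keywords.** Benders Decomposition, Cut Selection, Core Point, Supporting Hyperplane Method

## 1. Introduction and Literature Review

Benders Decomposition (**BD**), due to Benders (1962), replaces a subproblem by cuts that are added to a master problem one at a time. Glomb, Liers and Rösel (**GLR**) propose optimal line-shifting (**OLS**) cuts. These exclude as much as possible of the segment between the current master solution and a core point.

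GLR report that it pays to change the core point in every iteration, and their Algorithm 1 does so with a parameter $\gamma\in(0,1)$. They prove that the new core point is admissible. This leaves open what the repeated update does to the algorithm, which is the subject of this article.

**1.1. Literature on core points.** Core points entered BD with Magnanti and Wong (1981), and Papadakos (2008) updates them by averaging with master solutions. They also steer the in-out separation of Ben-Ameur and Neto (2007) and the facet cuts of Conforti and Wolsey (2019) and Brandenberg and Stursberg (2021).

In continuous optimization, moving an interior point towards the last boundary point is an old idea; see Zoutendijk (1966) and Szántai (1988). Porumbel (2020) uses it with a constant fraction for linear programs.

**1.2. Known convergence results.** For a fixed incumbent and a fixed core point, OLS cuts are those of the supporting hyperplane method of Veinott (1967). Kronqvist et al. (2016) prove convergence of this method for mixed-integer convex programs. Serrano et al. (2020) identify it with Kelley's method applied to a gauge function. These proofs rely on the interior point staying away from the boundary, which the update does not ensure.

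Tamm and Kronqvist (2026) study stalling of outer approximation caused by failing constraint qualifications and inexact subproblem solutions. The stalling found here occurs with exact cuts and a well-centered initial core point. We know of no earlier characterization of admissible core point updates for mixed-integer master problems.

**1.3. Contribution and Structure of this Article.** We study the iterations between two changes of the incumbent. Our upper bounds assume an interior initial core point and hold for every choice of master solutions. There are four results.

- On binary master problems, the update can raise the number of cuts from a constant to $2^m$, on instances of size polynomial in $m$ (Theorem 3.1).
- With $d\ge2$ continuous and $b\ge1$ binary variables, every constant $\gamma<1$ can stall. We determine the worst-case stalling distance up to factors polynomial in $b$, for fixed $d$ (Corollary 4.1). The examples use ties among optimal master solutions, and infinitely many constraints if the stall is to last forever.
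- In the same setting, a series decides which depth-dependent updates can be made convergent by scaling (Corollary 4.2).
- With one continuous variable, a constant $\gamma$ sufficiently close to $1$, depending on $b$, cannot stall (Proposition 3.7).

Section 2 fixes the setting. Section 3 contains the examples and the convergence proofs. Section 4 draws the consequences for the algorithm, and Section 5 concludes.

## 2. Benders Decomposition and Line-Shifting Cuts

**2.1. Benders Decomposition.** We consider
$$\min\{f^Tx+S(x)\mid x\in X\},$$
where $X\subset\mathbb R^n$ is compact with diameter at most $D$. Here $S(x)\in\mathbb R\cup\{\infty\}$ is the value of a linear program whose right-hand side is affine in $x$. We also admit closed convex functions $S$, as in the Generalized BD of Geoffrion (1972).

The master problem minimizes $f^Tx+\eta$ over $x\in X$. Its constraints are a lower bound on $\eta$, feasibility cuts $0\ge\omega(x)$, and optimality cuts $\eta\ge\omega(x)$.

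For the incumbent value $\beta$, the *level set* is
$$K:=\{x\in\mathbb R^n\mid f^Tx+S(x)\le\beta\}.$$
We represent a feasibility cut by $\ell=-\omega$ and an optimality cut by $\ell(x)=\beta-f^Tx-\omega(x)$. In both cases $\ell\ge0$ on $K$, and $X\cap\{\ell\ge0\}$ is the solution candidate set of GLR.

Let $z\notin K$ be a master solution and let $q\in\operatorname{int}K$ be a core point of value below $\beta$. A cut with $\ell(z)<0$ has *depth* $\mu$ if it vanishes at $p=(1-\mu)z+\mu q$. An OLS cut is a cut of maximum depth, which means that $p\in K$ (GLR, Lemma 3.18). Algorithm 1 of GLR adds such a cut and replaces $q$ by
$$z+(\mu+\gamma(1-\mu))(q-z)=\gamma q+(1-\gamma)p.$$

**2.2. Runs and Update Rules.** We allow the fraction $1-\gamma$ to depend on the depth. We write $B(q,r)$ for the closed Euclidean ball.

**Definition 2.1 (Run).** *An* update rule *is a nondecreasing function $\psi\colon(0,1]\to[0,1)$. Let $q_0\in\operatorname{conv}X$ and $B(q_0,r)\subseteq K$, where $0<r\le D$. A* run *is a finite or infinite sequence of iterates $z_k\in X$, depths $\mu_k\in(0,1)$ and affine functions $\ell_k$, $k=0,1,\dots$, such that*

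- (R1) $p_k:=(1-\mu_k)z_k+\mu_kq_k\in K$,
- (R2) $\ell_k\ge0$ *on $K$ and* $\ell_k(p_k)=0>\ell_k(z_k)$,
- (R3) $\ell_j(z_k)\ge0$ *for all* $j<k$,
- (R4) $q_{k+1}=(1-\theta_k)q_k+\theta_kp_k$, *where* $\theta_k:=\psi(\mu_k)$.

Started from such a core point, Algorithm 1 produces a run with $\psi\equiv1-\gamma$ until the incumbent changes. A frozen core point corresponds to $\psi\equiv0$. We use the abbreviations
$$\Gamma_{j,k}:=\prod_{j\le i<k}(1-\theta_i),\qquad \varphi_k:=-\frac{\ell_k}{\ell_k(q_k)},\qquad \nu_k:=\frac{\mu_k}{1-\mu_k},$$
and $\alpha:=2/(d-1)$ whenever $d\ge2$.

**Observation 2.2.** *In every run, $\operatorname{dist}(z_k,K)\le\mu_kD$, and $\varphi_k$ has Lipschitz constant at most $1/(\Gamma_{0,k}r)$. For $j<k$,*
$$\varphi_k(z_k)=\nu_k,\qquad \varphi_j(z_k)\le0,\qquad \varphi_k(z_j)\le\nu_j/\Gamma_{j,k}.\tag{1}$$

*Proof.* The distance bound follows from (R1). Convexity gives $B(q_k,\Gamma_{0,k}r)\subseteq K$, and hence the Lipschitz bound. The first two relations in (1) follow from (R2) and (R3). For the third, combine
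$$0\le\ell_k(p_j)=(1-\mu_j)\ell_k(z_j)+\mu_j\ell_k(q_j)$$
with $\ell_k(q_k)\ge\Gamma_{j,k}\ell_k(q_j)$. □

**2.3. Tools from Convex Geometry.** We use four classical facts; see Schneider (2014) for background.

- (G1) A closed halfspace containing the centroid of a convex body contains at least a fraction $1/e$ of its volume (Grünbaum, 1960).
- (G2) If a convex body in $\mathbb R^n$ has centroid $g$ and contains $a$, then it contains $g-(a-g)/n$ (Minkowski, Radon).
- (G3) For every norm $\|\cdot\|$ on $\mathbb R^d$ there is a Euclidean norm between $\|\cdot\|$ and $\sqrt d\,\|\cdot\|$ (John, 1948).
- (G4) The surface area of convex bodies is monotone under inclusion.

## 3. Core Point Updates and their Convergence

Section 3.1 shows on a small example how the update can mislead the cut selection. Section 3.2 turns this mechanism into infinite runs. Section 3.3 proves a matching convergence theorem, and Section 3.4 treats one continuous variable.

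### 3.1. An Introductory Example

A core point that follows the iterates stays close to the constraints near them. These constraints then look deep, even if each of them excludes only one point.

**Theorem 3.1.** *Let $\gamma\in(0,1)$ be rational. For every $m\ge1$ there is a mixed-integer linear program with a binary master problem and encoding length polynomial in $m$ that has the following properties. Start Algorithm 1 of GLR with the optimal solution as incumbent and core point, and solve all master problems to optimality.*

*i) The algorithm generates $2^m$ cuts before the gap is closed. All master solutions are unique, and all cuts are unique up to scaling.*

*ii) If the core point is never updated, it generates at most $2+\sqrt{10}\,(1-\gamma)^{-3/2}$ cuts.*

*Proof.* Let $N=2^m$, $\theta=1-\gamma$, $\delta=\theta^3/10$, and write $x=(u,v,h,g)$. The set $X$ consists of
$$z_{-1}=(-1,1,0,1)\qquad\text{and}\qquad z_k=(k,\,k^2-1,\,(-1)^k,\,0),\quad 0\le k<N.$$
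Let $f^Tx=u+(N+1)g$ and $\eta\ge0$. The subproblem has cost zero and is feasible exactly if
$$s_k(x):=v-2ku+k^2\ge0\quad(0\le k<N),\qquad |h|\le1-\delta.\tag{2}$$
We have $s_j(z_k)=(k-j)^2-1$ for $k\ge0$, and $s_j(z_{-1})=(j+1)^2$. Hence $z_{-1}$ is the only feasible point of $X$, and $\beta=N$.

The point $z_{-1}$ satisfies (2) strictly. So the only optimality cut that is tight there is $\eta\ge0$, and the preliminary test that Algorithm 1 performs at the incumbent never returns a cut. All other points of $\operatorname{conv}X$ have $f^Tx<\beta$. Therefore all OLS cuts are feasibility cuts.

*Size.* Write $k$ in binary, and force all digits to zero if $g=1$. Then $x$ is an affine function of $g$, the digits and their pairwise products. This describes $X$ with $O(m^2)$ binary variables and linear constraints. The course of the algorithm depends on these variables only through $x$.

For the subproblem we use reflections, as in Kaibel and Pashkovich (2011) and Bogomolov et al. (2015). Let $\Pi_i=\{(u,v)\mid s_k\ge0\text{ for }0\le k<2^i\}$ and $a=(2^i-1)/2$. For $k<2^{i-1}$,
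$$s_k(u-y,\,v-2ay)=s_k(u,v)-2y(a-k).$$
This decreases in $y$, and at $y=\max\{0,2(u-a)\}$ it equals $\min\{s_k(u,v),s_{2a-k}(u,v)\}$. Thus $(u,v)\in\Pi_i$ if and only if $(u-y,v-2ay)\in\Pi_{i-1}$ for some $y\ge\max\{0,2(u-a)\}$. Consequently, (2) can be expressed with $m$ nonnegative subvariables and $m+3$ constraints.

*Part i).* We show by induction that step $k$ has iterate $z_k$, cut $s_k\ge0$ and depth $\mu_k\le1/2$. The earlier cuts remove exactly $z_0,\dots,z_{k-1}$, so $z_k$ is the unique master solution. It violates two constraints of (2), namely $s_k\ge0$ and one bound on $h$. Their depths are
$$\frac1{1+s_k(q_k)}\qquad\text{and}\qquad\frac{\delta}{1-(-1)^kh(q_k)}.\tag{3}$$

For $j<k$ we have $q_{j+1}=(1-t_j)q_j+t_jz_j$, where $t_j=\theta(1-\mu_j)\ge\theta/2$. The second denominator in (3) is $1$ for $k=0$ and at least $2t_{k-1}\ge\theta$ otherwise. So the second depth is at most $\theta^2/10$.

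Moreover, $q_k$ is a convex combination of $z_{-1},\dots,z_{k-1}$ in which the points $z_j$ with $k-j>l$ have total weight at most $(1-\theta/2)^l$. As $s_k(z_j)\le(k-j)^2$,
$$s_k(q_k)\le\sum_{l\ge0}(2l+1)(1-\theta/2)^l\le8/\theta^2.$$
So the first depth is at least $\theta^2/9$. Since $q_k$ satisfies (2) strictly, $s_k\ge0$ is the only constraint that is tight at $p_k$. It is therefore the OLS cut.

Finally, $s_0(q_0)=1$. For $k\ge1$, the bound $u(q_k)\le k-1$ gives
$$s_k(q_k)=s_{k-1}(q_k)+2k-1-2u(q_k)\ge1.$$
Hence $\mu_k\le1/2$.

*Part ii).* For the core point $z_{-1}$, the depths (3) are $1/(1+(k+1)^2)$ and $\delta$. Every iterate $z_k$ with $k+1\ge\delta^{-1/2}$ thus yields one of the two bounds on $h$. There are fewer than $\delta^{-1/2}$ other iterates, and each occurs at most once. □

For $\gamma=1/2$, the comparison is between $2^m$ cuts and at most ten.

### 3.2. Updates that Stall

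With continuous master variables, the same effect can be repeated on smaller and smaller scales.

**Theorem 3.2.** *For every $d\ge2$ there is $\sigma\in(0,1/16]$ with the following property. Let $b\ge1$, $n=d+b$ and $\kappa=\sigma^2/(4b)$. Let the update rule $\psi$ and $M\in\mathbb N$ satisfy*
$$2^b\sum_{j=1}^M\psi(\kappa j^{-\alpha})\ge6.\tag{4}$$
*Then there is an instance with $X=[-1,1]^d\times\{0,1\}^b$, $D=2\sqrt n$, $r=1/8$ and countably many linear subproblem constraints that has an infinite run with*
$$\operatorname{dist}(z_k,K)\ge\frac{\sigma^2}{32n^2}\,M^{-\alpha}D\qquad\text{for all }k.$$
*Every iterate is an optimal master solution. The lower bound stays at $0$, although the optimal value is $1$. For every $T$, the first $T$ steps occur with the same properties for a subproblem with finitely many linear constraints.*

*Proof.* We first construct the points $p_k$, then the cuts, and then the instance.

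*A point set.* Choose $u^{(1)},u^{(2)},\dots$ in $\{u\in\mathbb R^{d-1}\mid 3/16\le|u|\le1/4\}$ such that
$$|u^{(j)}-u^{(l)}|\ge\sigma\max\{j^{-\alpha/2},\,l^{-\alpha}\}\qquad\text{for }l<j.\tag{5}$$
The balls forbidden for $u^{(j)}$ have total volume at most $\sigma^{d-1}\sum_{l<j}(j^{-1}+l^{-2})\le3\sigma^{d-1}$ times that of the unit ball. So a greedy choice succeeds if $\sigma=\sigma(d)$ is small enough.

*The steps.* Write $x=(u,v,h)\in\mathbb R^{d-1}\times\mathbb R\times\mathbb R^b$, and let $q_0=(0,\frac12,\frac12\mathbf 1)$. For $w\in\{0,1\}^b$, let $\Delta_w$ be the affine function of $h$ that equals $\|h-w\|_1$ on the unit cube.

The run consists of stages $i=0,1,\dots$. Each stage consists of rounds $j=1,\dots,M$, and each round of $2^{b-1}$ steps. Let step $k$ belong to stage $i$ and round $j=j(k)$.

Choose a vertex $w_k\in\{0,1\}^b$ that is still unused in this round and satisfies $\Delta_{w_k}(q_k)\ge1/2$. This is possible because at least two vertices are unused and at most one violates the inequality. Put
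$$\mu_k=\kappa j^{-\alpha},\qquad u_k=2^{-i}u^{(j)},\qquad p_k=\bigl(u_k,\ |u_k|^2,\ (1-\mu_k)w_k+\mu_kh(q_k)\bigr).$$
Define $z_k$ by (R1) and $q_{k+1}$ by (R4). With $\rho_k=4^{-i}$, let
$$\ell_k(x)=v-2u_k^Tu+|u_k|^2+4\rho_k\mu_k\bigl(\Delta_{w_k}(x)-\Delta_{w_k}(p_k)\bigr).$$

*The core points.* All core points satisfy $|u|^2\le v$ and $h\in[0,1]^b$, by convexity. We claim that $v\le4^{-i}/2$ from the start of stage $i$ on. This holds for $q_0$, and the points $p_k$ of stage $i$ have $v\le4^{-i}/16$. By (4), the product of the factors $1-\theta_k$ over one stage is at most $e^{-3}<1/8$. So stage $i$ ends with
$$v\le4^{-i}\left(\tfrac1{16}+\tfrac1{16}\right)=4^{-(i+1)}/2,$$
which proves the claim. It follows that
$$\ell_k(q_l)\le\left(\sqrt{\rho_k/2}+\sqrt{\rho_k}/4\right)^2+4\rho_k\kappa b\le2\rho_k\qquad\text{for }l>k.\tag{6}$$

*The cuts.* We show that
$$\ell_k(p_l)>0\quad\text{for }l\ne k,\qquad\qquad \ell_k(p_l)\ge2\rho_k\mu_l\quad\text{for }l>k.\tag{7}$$
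Note that $\Delta_{w_k}(p_k)\le\mu_kb$.

If $k$ and $l$ belong to the same round of the same stage, then $u_l=u_k$, $\mu_l=\mu_k$ and $w_l\ne w_k$. Hence $\Delta_{w_k}(p_l)\ge1-\mu_l$, and
$$\ell_k(p_l)\ge4\rho_k\mu_k(1-2\kappa b)\ge2\rho_k\mu_l.$$

Otherwise, we use $\ell_k(p_l)\ge|u_l-u_k|^2-4\rho_kb\mu_k^2$. In different stages, $|u_l-u_k|\ge\sqrt{\rho_k}/16$. Together with (5), this gives
$$|u_l-u_k|^2\ge\rho_k\sigma^2j(k)^{-2\alpha}\ge8\rho_kb\mu_k^2.$$
For $l>k$, the same two facts also give
$$|u_l-u_k|^2\ge\rho_k\sigma^2j(l)^{-\alpha}\ge4\rho_k\mu_l.$$
The first estimate yields $\ell_k(p_l)\ge|u_l-u_k|^2/2$, and the second then completes (7).

*The instance.* Let $\delta=\kappa M^{-\alpha}/2$, $f=0$ and $\eta\ge0$. Let $S(x)=\max\{v,0\}$ if
$$\ell_k(x)\ge0\ \text{ for all }k,\qquad \Delta_w(x)\ge\delta(1-v)\ \text{ for all }w\in\{0,1\}^b,\tag{8}$$
and $S(x)=\infty$ otherwise.

For $h\in[0,1]^b$ we have $\ell_k(x)\ge v-|u|^2-4b\kappa^2$. Hence (8) holds at $(0,1,0)$ and on $B(q_0,1/8)$. Every feasible point of $X$ has $v=1$. So $(0,1,0)$ is optimal, and we take it as the incumbent. Then $\beta=1$ and $B(q_0,1/8)\subseteq K$.

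We have $\Delta_w(p_k)\ge\mu_k/2\ge\delta$ for all $w$. With (7), this shows $p_k\in K$. Since $\ell_k(p_k)=0$ and $q_k$ is interior, (R2) holds. By (6) and (7),
$$(1-\mu_l)\ell_k(z_l)=\ell_k(p_l)-\mu_l\ell_k(q_l)\ge0\qquad\text{for }l>k,$$
which is (R3).

As $\mu_k\le2^{-10}$, the iterate $z_k$ satisfies $|u|\le1$, $-1\le v\le1/8$ and $h=w_k$. Thus $z_k\in X$. Only feasibility cuts are generated, so $z_k$ with $\eta=0$ is an optimal master solution.

The iterate violates the constraint of (8) for $w_k$ by at least $7\delta/8$, and that constraint has a gradient of norm at most $\sqrt{2b}$. Hence $\operatorname{dist}(z_k,K)\ge\delta/(2\sqrt b)$, which implies the stated bound. For the last assertion, delete the constraints $\ell_k\ge0$ with $k\ge T$. □

*Remark.* For $b=1$, three cuts would solve the instance: $\eta\ge v$ and the two constraints on $h$.

### 3.3. Updates that Converge

In this section $d\ge2$, and $X$ is contained in $J$ affine subspaces of dimension $d$, called *fibers*. For $d$ continuous and $b$ binary variables, $J=2^b$.

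We divide a run into blocks. Lemma 3.4 shows that a potential drops in each block unless the points $p_k$ stay near the core point. Lemmas 3.3 and 3.5 show that only few cuts of a given depth fit near the core point. Theorem 3.6 combines the two facts.

**3.3.1. Counting cuts on a fiber.** The first lemma adapts the idea of Dudley (1974) and Bronshteyn and Ivanov (1975) of pushing points outwards along their normals.

**Lemma 3.3.** *Let $z_1,\dots,z_N\in\mathbb R^d$ have diameter at most $\rho$, and let $\varphi_1,\dots,\varphi_N$ be affine and $1$-Lipschitz. Suppose that $\nu_k:=\varphi_k(z_k)\ge\mu>0$ for all $k$. Suppose also that $\varphi_j(z_k)\le0$ and $\varphi_k(z_j)\le\frac{10}9\nu_j$ for $j<k$. Then*
$$N\le1+C_d(\rho/\mu)^{(d-1)/2},$$
*where $C_d$ depends only on $d$.*

*Proof.* Discard the index $N$. For every other index, the gradient $g_k$ of $\varphi_k$ satisfies $|g_k|\rho\ge\varphi_k(z_k)-\varphi_k(z_N)\ge\nu_k$. Put $a_k=g_k/|g_k|$ and $t=6/5$. For integers $i,l\ge0$, consider the group of indices with
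$$\mu t^i\le\nu_k<\mu t^{i+1},\qquad t^{-l-1}<|g_k|\le t^{-l}.$$
Let $\xi=\mu t^{i+l}$. If the group is nonempty, then $\xi\le\rho$. For $j<k$ in the group,
$$a_j^T(z_j-z_k)\ge\frac{\nu_j}{|g_j|}\ge\xi,\qquad a_k^T(z_j-z_k)\le\frac{\frac{10}9\nu_j-\nu_k}{|g_k|}\le\frac\xi2.\tag{9}$$
The points $y_k=z_k+2\rho a_k$ therefore satisfy
$$|y_j-y_k|^2\ge8\rho\,(a_j-a_k)^T(z_j-z_k)\ge4\rho\xi.$$
So the open balls of radius $s=\sqrt{\rho\xi}\in[\xi,\rho]$ around them are disjoint.

Let $Z$ be the convex hull of the points $z_k$ of the group. By (9), $a_k^T(x-z_k)\le\xi/2$ on $Z$. Hence $2\rho-\xi/2\le\operatorname{dist}(y_k,Z)\le2\rho$, and all the balls lie in the shell
$$\{y\mid 2\rho-2s<\operatorname{dist}(y,Z)\le2\rho+s\}.$$
The parallel bodies of $Z$ at these distances lie in a ball of radius $4\rho$. By (G4), the volume of the shell is at most $3sd(4\rho)^{d-1}$ times that of the unit ball. The group thus has at most $3d(16\rho/\xi)^{(d-1)/2}$ members. The sum over $i$ and $l$ converges because $d\ge2$. □

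**3.3.2. The potential.** Let $K_0=K\cap B(q_0,D)$. This convex body contains all $p_k$, and it contains all $q_k$ in its interior.

For $q\in\operatorname{int}K_0$, let $P(q)$ be the set of affine functions $\ell$ with $\ell\ge0$ on $K_0$ and $\ell(q)=1$. Writing $\ell(x)=1-a^T(x-q)$ identifies $P(q)$ with the polar body of $K_0-q$. Let $W(q)$ be its volume and $\lambda_q\in P(q)$ its centroid. Up to scaling, $\ln W$ is the universal barrier of Nesterov and Nemirovskii (1994).

For $q,q'\in\operatorname{int}K_0$,
$$\frac{W(q_0)}{W(q)}\le\left(\frac{2D}r\right)^n,\qquad W(q')=\int_{P(q)}\ell(q')^{-(n+1)}\,d\ell.\tag{10}$$
The inequality follows from $B(q_0,r)\subseteq K_0\subseteq B(q,2D)$. The identity holds because $a\mapsto a/\ell(q')$ maps $P(q)$ bijectively onto $P(q')$ with Jacobian $\ell(q')^{-(n+1)}$. Moreover, (G2) gives
$$0\le\ell(x)\le(n+1)\lambda_q(x)\qquad\text{for }\ell\in P(q),\ x\in K_0.\tag{11}$$

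Let $\tau=1/(20(n+1))$. A *block* is a finite set of consecutive steps with $\tau\le\sum\theta_k\le2\tau$. The product $\Gamma$ of its factors $1-\theta_k$ satisfies $\Gamma\ge\Gamma^{n+1}\ge9/10$.

Let $q$ and $q'$ be the core points before and after the block. We call the block *calm* if $\sum\theta_k\lambda_q(p_k)\le180\tau$. We call a step of the block *near* if $\lambda_q(p_k)\le360$.

**Lemma 3.4.** *If a block is not calm, then $W(q')\le\frac34W(q)$.*

*Proof.* For $\ell\in P(q)$, (R4) gives $\ell(q')\ge\Gamma\,(1+\sum\theta_k\ell(p_k))$. The sum is a nonnegative affine function of $\ell$, and at the centroid it exceeds $180\tau=9/(n+1)$. By (G1) and Bernoulli's inequality, $(1+\sum\theta_k\ell(p_k))^{n+1}\ge10$ on at least a fraction $1/e$ of $P(q)$. Now (10) yields
$$\frac{W(q')}{W(q)}\le\frac{10}9\left(1-\frac9{10e}\right)<\frac34.\qquad\square$$

**Lemma 3.5.** *There is an integer $Q\le C'_dn^{d+1}$ with the following property. For every calm block, every fiber and every $\mu\in(0,1]$, at most $Q\mu^{-(d-1)/2}$ near steps have their iterate on this fiber and depth at least $\mu$.*

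*Proof.* Put $\hat x=(x,1)$, and regard affine functions as linear functions of $\hat x$. Then $\|y\|:=\max_{\ell\in P(q)}|\ell(y)|$ is a norm on $\mathbb R^{n+1}$. Scale the cuts of the block so that $\ell_k\in P(q)$. Then $\ell_k(q_k)\ge9/10$.

In a calm block, $\lambda_q(q_k)\le1+180\tau\le10$. By (11), for each near step the vector
$$y_k:=(1-\mu_k)\hat z_k=\hat p_k-\mu_k\hat q_k$$
has norm at most $R:=370(n+1)$.

First consider the near steps on the fiber with depth at least $1/2$. For two of them, $j<k$, conditions (R2) and (R3) give
$$\|y_k-y_j\|\ge\ell_j(y_k)-\ell_j(y_j)\ge\mu_j\ell_j(q_j)>2/5.$$
These vectors lie in a linear subspace of dimension $d+1$. Comparing volumes bounds their number by $(1+5R)^{d+1}$.

The other near steps have $\|\hat z_k\|\le2R$. By (G3), the direction space of the fiber carries a Euclidean norm between $\frac{10}9\|\cdot\|$ and $\frac{10}9\sqrt d\,\|\cdot\|$. In this norm the functions $\varphi_k$ are $1$-Lipschitz on the fiber, and the iterates have diameter at most $5\sqrt d\,R$. By (1), Lemma 3.3 applies to those of depth at least $\mu$. Adding the two bounds proves the claim. □

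**3.3.3. The convergence theorem.**

**Theorem 3.6.** *For every $d\ge2$ there is $c_d>0$ with the following property. Let $X\subset\mathbb R^n$ be contained in $J$ fibers of dimension $d$. Let the update rule $\psi$ and $M\in\mathbb N\cup\{\infty\}$ satisfy*
$$J\sum_{j=1}^M\psi(j^{-\alpha})\le c_d\,n^{-(d+2)}.\tag{12}$$
*Then every run whose depths are all at least $M^{-\alpha}$ satisfies*
$$\sum_k\psi(\mu_k)\le\tfrac12\ln(2D/r).\tag{13}$$
*For $M<\infty$, such a run is finite. For $M=\infty$, the depths are unrestricted, and every infinite run satisfies $\mu_k\to0$ and $\operatorname{dist}(z_k,K)\to0$.*

*Proof.* Let $\Sigma$ be the sum in (12). Choose $c_d$ so small that (12) implies $2JQ\Sigma<\tau/2$. In particular, $\theta_k\le\psi(1)\le\tau$. So the run can be divided greedily into blocks and a possibly infinite remainder with $\sum\theta_k\le\tau$.

Suppose that some block is calm. By Markov's inequality, its near steps have $\sum\theta_k\ge\tau/2$.

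On the other hand, sort the near steps on one fiber by decreasing depth. By Lemma 3.5 there are at most $QM$ of them, and the $i$-th has depth at most $(i/Q)^{-\alpha}$. Each step with $i<Q$ contributes at most $\psi(1)$ to $\sum\theta_k$. Each step with $jQ\le i<(j+1)Q$ contributes at most $\psi(j^{-\alpha})$. One fiber therefore contributes at most $2Q\Sigma$, and all fibers together less than $\tau/2$. This is a contradiction.

Hence no block is calm. Put $\Lambda=\ln(2D/r)>1/2$. By Lemma 3.4 and (10), there are at most $n\Lambda/\ln(4/3)\le3.5\,n\Lambda$ blocks. Thus
$$\sum_k\theta_k\le\tau(7n\Lambda+1)\le\Lambda/2,$$
which is (13).

It follows that $\Gamma_{0,k}\ge\exp(-2\sum\theta_i)\ge r/(2D)$ for all $k$. Observation 2.2 now gives $|z_k-z_j|\ge\mu_jr^2/(2D)$ for $j<k$. As $X$ is bounded, only finitely many depths exceed any given positive number. This proves the remaining assertions. □

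### 3.4. One Continuous Variable

The assumption $d\ge2$ is essential for stalling at every $\gamma$. The following proof adapts the product argument of Radzik (1992) for Newton's method.

**Proposition 3.7.** *Let $X$ be contained in $J$ lines, and let $\psi\equiv1-\gamma$ with $\gamma\ge2^{-1/(4J)}$. A run whose depths are all at least $\mu\in(0,1)$ has at most $6J+4J\log_2(D/(r\mu))$ steps.*

*Proof.* Consider the first $T$ steps, and discard the last one on each line. Let $g_k$ be the absolute slope of $\varphi_k$ along the line of $z_k$. For the remaining steps, (1) gives $g_kD\ge\nu_k\ge\mu$. By Observation 2.2 and $\varphi_k(p_k)=0$, we have $g_k\le\gamma^{-k}/r$ and $\nu_k\le\gamma^{-k}D/r$. Hence
$$\mu^2\gamma^{2T}/D\le\gamma^{2k}\nu_kg_k\le D/r^2.$$

Divide the steps into $2J$ classes according to the line and the sign of the slope. For $j<k$ in one class, (1) yields
$$\nu_k+g_k\nu_j/g_j\le\varphi_k(z_j)\le\gamma^{j-k}\nu_j.$$
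Divide by $\nu_j$ and apply the inequality of arithmetic and geometric means. This gives $\gamma^{2k}\nu_kg_k\le\frac14\gamma^{2j}\nu_jg_j$.

So each class has at most $1+\log_2(D/(r\mu))+T\log_2(1/\gamma)$ members. Summation gives $T\le3J+2J\log_2(D/(r\mu))+T/2$. □

## 4. Consequences for the Algorithmic Framework

In this section $X\subset\mathbb R^d\times\{0,1\}^b$, where $d\ge2$, $b\ge1$ and $n=d+b$, and $S$ ranges over closed convex functions.

For the constant rule $\psi\equiv1-\gamma$ with $\gamma\in(0,1)$, define the *stalling distance* $\varepsilon^*(\gamma,d,b)$ as the supremum of $\liminf_k\operatorname{dist}(z_k,K)/D$ over all instances and infinite runs.

**Corollary 4.1.** *There are constants $\underline c_d,\overline c_d>0$, depending only on $d$, such that*
$$\underline c_d\,n^{-2}\ \le\ \frac{\varepsilon^*(\gamma,d,b)}{\min\{1,\,2^b(1-\gamma)\}^{2/(d-1)}}\ \le\ \overline c_d\,n^{8}.$$
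*Every run with more than $\ln(2D/r)/(2(1-\gamma))$ steps contains an iterate whose relative distance from $K$ obeys this upper bound on $\varepsilon^*$.*

*Proof.* Let $\chi=2^b(1-\gamma)$. For the lower bound, apply Theorem 3.2 with $M=\lceil6/\chi\rceil\le7/\min\{1,\chi\}$.

For the upper bound, let $M=\lfloor c_dn^{-(d+2)}/\chi\rfloor$, and note that $(d+2)\alpha\le8$. If $M=0$, the bound follows from $\operatorname{dist}(z_k,K)\le D$. Otherwise (12) holds, and a run of the stated length violates (13). It therefore contains a step of depth below
$$M^{-\alpha}\le(2\chi n^{d+2}/c_d)^\alpha.$$
Every tail of a run is a run with a smaller $r$, so the bound holds for the lower limit as well. □

Thus, for fixed $d$ and $b$ and small $\varepsilon$, the largest constant fraction that guarantees relative accuracy $\varepsilon$ has order $\varepsilon^{(d-1)/2}$. Up to polynomial factors, every further binary variable halves it.

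Call an update rule *safe* if $\operatorname{dist}(z_k,K)\to0$ in every infinite run on every instance with the given $d$ and $b$.

**Corollary 4.2.** *Let $\psi\not\equiv0$ be an update rule, and let $\Sigma=\sum_{j\ge1}\psi(j^{-2/(d-1)})$.*

*i) If $\Sigma=\infty$, then $a\psi$ is not safe for any $a\in(0,1]$.*

*ii) If $\Sigma<\infty$, then $a\psi$ is safe for all $a\in(0,1]$ with $a\le c_d2^{-b}n^{-(d+2)}/\Sigma$. In this case, for every $\varepsilon\in(0,1]$ with $\psi(\varepsilon)>0$, at most $\ln(2D/r)/(2a\psi(\varepsilon))$ iterates have distance $\varepsilon D$ or more from $K$.*

*Proof.* For i), choose an integer $L\ge\kappa^{-1/\alpha}$. Since $\psi$ is nondecreasing,
$$\sum_{j\ge1}\psi(\kappa j^{-\alpha})\ge\sum_{j\ge1}\psi((Lj)^{-\alpha})\ge\frac1L\sum_{i\ge L}\psi(i^{-\alpha})=\infty.$$
So $a\psi$ satisfies (4) for some $M$, and Theorem 3.2 applies.

Part ii) is Theorem 3.6 with $M=\infty$. Each iterate at distance at least $\varepsilon D$ has depth at least $\varepsilon$, and so contributes at least $a\psi(\varepsilon)$ to (13). □

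Algorithm 1 already obtains the depth $\bar\mu$ as the value of its cut-generating linear program. A safe update therefore costs nothing extra. It suffices to set
$$\gamma\leftarrow1-a\bar\mu^{\,s}$$
before moving the core point, with $s>(d-1)/2$ and $a$ small enough. The resulting bound on the number of cuts grows only logarithmically in $1/r$. No exponent $s\le(d-1)/2$ is safe.

*Remark.* Our counterexamples use feasibility cuts, and some such feature is needed. Suppose that all cuts are optimality cuts for which $f^Tx+\omega(x)$ is $L$-Lipschitz. Then iterates with master value at most $\beta-\varepsilon$ are $\varepsilon/L$ apart, so there are finitely many of them for every update rule. The case of infeasible iterates is, however, one for which GLR specifically recommend OLS cuts.

*Remark.* After an improvement, Algorithm 1 resets the core point to the new incumbent, which need not be interior. Our upper bounds apply from any iteration at which the core point is interior, until the next improvement. They do not bound the number of improvements.

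## 5. Summary and Outlook

Every OLS cut has maximum depth for its core point, but moving the core point can make these depths uninformative. With two continuous variables and one binary variable, no constant $\gamma<1$ excludes stalling for convex subproblems. For a fixed incumbent and an interior start, we determined the worst-case stalling distance up to factors polynomial in $b$, and we characterized the depth-dependent rules that can be made safe by scaling. On binary master problems, the update can turn a bounded number of cuts into $2^m$.

It remains open to close the polynomial gap in Corollary 4.1 and to decide whether the stall of Theorem 3.2 persists when master solutions are unique. Our constants are worst-case values, and we have not tested the rules computationally. Such a test would show whether a depth-dependent $\gamma$ retains the practical benefit that GLR observed for the moving core point.

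## References

Ben-Ameur, W. and Neto, J. (2007). Acceleration of cutting-plane and column generation algorithms: Applications to network design. *Networks*, 49:3–17.

Benders, J. F. (1962). Partitioning procedures for solving mixed-variables programming problems. *Numerische Mathematik*, 4:238–252.

Bogomolov, Y., Fiorini, S., Maksimenko, A., and Pashkovich, K. (2015). Small extended formulations for cyclic polytopes. *Discrete & Computational Geometry*, 53:809–816.

Brandenberg, R. and Stursberg, P. (2021). Refined cut selection for Benders decomposition: applied to network capacity expansion problems. *Mathematical Methods of Operations Research*, 94:383–412.

Bronshteyn, E. M. and Ivanov, L. D. (1975). The approximation of convex sets by polyhedra. *Siberian Mathematical Journal*, 16:852–853.

Conforti, M. and Wolsey, L. A. (2019). "Facet" separation with one linear program. *Mathematical Programming*, 178:361–380.

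Dudley, R. M. (1974). Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 10:227–236.

Geoffrion, A. M. (1972). Generalized Benders decomposition. *Journal of Optimization Theory and Applications*, 10:237–260.

Glomb, L., Liers, F., and Rösel, F. A novel Pareto-optimal cut selection strategy for Benders Decomposition. FAU Erlangen-Nuremberg.

Grünbaum, B. (1960). Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific Journal of Mathematics*, 10:1257–1261.

John, F. (1948). Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*, pages 187–204. Interscience.

Kaibel, V. and Pashkovich, K. (2011). Constructing extended formulations from reflection relations. In *Integer Programming and Combinatorial Optimization*, pages 287–300. Springer.

Kronqvist, J., Lundell, A., and Westerlund, T. (2016). The extended supporting hyperplane algorithm for convex mixed-integer nonlinear programming. *Journal of Global Optimization*, 64:249–272.

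Magnanti, T. L. and Wong, R. T. (1981). Accelerating Benders decomposition: Algorithmic enhancement and model selection criteria. *Operations Research*, 29:464–484.

Nesterov, Y. and Nemirovskii, A. (1994). *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM.

Papadakos, N. (2008). Practical enhancements to the Magnanti–Wong method. *Operations Research Letters*, 36:444–449.

Porumbel, D. (2020). Projective cutting-planes. *SIAM Journal on Optimization*, 30:1007–1032.

Radzik, T. (1992). Newton's method for fractional combinatorial optimization. In *33rd Annual Symposium on Foundations of Computer Science*, pages 659–669. IEEE.

Schneider, R. (2014). *Convex Bodies: The Brunn–Minkowski Theory*, second edition. Cambridge University Press.

Serrano, F., Schwarz, R., and Gleixner, A. (2020). On the relation between the extended supporting hyperplane algorithm and Kelley's cutting plane algorithm. *Journal of Global Optimization*, 78:161–179.

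Szántai, T. (1988). A computer code for solution of probabilistic-constrained stochastic programming problems. In *Numerical Techniques for Stochastic Optimization*, pages 229–235. Springer.

Tamm, E. and Kronqvist, J. (2026). Separation, constraint qualifications, and cycling in outer approximation. arXiv:2606.26897.

Veinott, A. F. (1967). The supporting hyperplane method for unimodal programming. *Operations Research*, 15:147–152.

Zoutendijk, G. (1966). Nonlinear programming: A numerical survey. *SIAM Journal on Control*, 4:194–210.
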